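\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\def\Z{{\mathcal Z}}
\def\Q{{\mathcal Q}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Estimating and Controlling True Equalized Odds\\ via Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sensitive attributes and labels are recorded in separate datasets from one population, the equalized odds (EOD) violation of a classifier cannot in general be identified, and one must settle for worst-case bounds. We show that distribution shift removes this obstacle. Suppose that such unlinked datasets are available at several sites, which differ by an unknown covariate shift combined with an unknown reweighting of the attribute--label subgroups. We determine exactly how many sites are needed to identify the true violation of every classifier, for almost every reweighting and nondegenerate features. For a binary label and one attribute with any number of groups, the answer is two. The result uses no jointly labeled record and no conditional independence assumption, and the attribute may be barely predictable. We give an estimator built from ordinary attribute and label predictors, and a post-processing method whose true violation vanishes while its loss is asymptotically no larger than that of the best exactly fair classifier. Finally, for a single attribute dataset and a single label dataset from different populations, we determine the minimax width of valid EOD bounds up to constant factors.
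\end{abstract}

\section{Introduction}
Classifiers used in medicine, lending and hiring are expected to have similar error rates across demographic groups. The standard formalization is \emph{equalized odds} (EOD) \cite{hardt}. Checking it seems to require records that contain the features $X$, the label $Y$ and the sensitive attribute $A$ together. Often there are none. A hospital may have one collection of images annotated for disease and another with demographics, and no way to link them.

Bharti, Yi and Sulam \cite{bharti} study this regime. They train a predictor of $A$ on one dataset, use it to bound the EOD violation on the other, and post-process the classifier to minimize the bound. If the predictor has error $U$, their bound is at least $2U$ however much data is available. They also point out that lowering the bound need not lower the true violation. Their analysis takes both datasets to come from the same joint distribution, and they ask what happens when the distributions differ.

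One would expect a shift to weaken the guarantees. However, attribute predictors trained at two hospitals disagree, and their disagreement depends on how $A$ and $Y$ are associated given $X$. This association is exactly what unlinked data fail to record. We therefore ask: \emph{can an unknown shift between populations reveal the true EOD violation, and allow us to remove it?}

\subsection{Related Work}
For one population, Kallus, Mao and Zhou \cite{kallus} characterize all disparities that are compatible with the two datasets. Later work gives computable or model-agnostic bounds for this and related problems \cite{bharti,bharti2,ji}. None of these can be narrower than the identified set. Point identification has been obtained from conditional independence, either between proxies \cite{zhu} or between surnames and outcomes \cite{mccartan}; see also \cite{awasthi}.

Using several populations to identify an unobserved table is an old idea \cite{goodman,hui}. Wu and Mao \cite{wumao} recently used it for potential outcomes, assuming that the law of one variable given the other is the same in every population. In our model, the laws of $A$ given $(X,Y)$, of $Y$ given $(X,A)$, and of $X$ given $(A,Y)$ may all change. The model is known as \emph{factorizable joint shift} \cite{he,tasche}. That literature starts from a fully labeled source population, which we do not have.

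Two lines of work are closest to ours in technique. The first is the projective reconstruction theorem of Hartley and Schaffalitzky \cite{hs}; see also \cite{imu}. It recovers generic cameras from their images, up to a linear change of coordinates. We treat each site as a camera, and we borrow their determinantal form and their method of comparing minors. Their theorem does not apply directly, since our cameras lie in a special low-dimensional family, and a change of coordinates would mix the subgroups. We handle both issues with matroid partition. Our condition for fixing the coordinates is analogous to the rank condition of factor analysis \cite{anderson}.

The second is the recovery of mixture components from regions where one component dominates \cite{arora}. Katz-Samuels, Blanchard and Scott \cite{katz} do this with partial labels, assuming joint irreducibility. Our two-dataset bound uses the same mechanism. It remains valid without that assumption, tolerates shift within subgroups, and has a matching lower bound.

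\subsection{Contributions}
\begin{itemize}
\item We find the exact number of sites at which EOD becomes identifiable from unlinked data. The result covers multiclass labels and intersections of attributes that are themselves recorded separately (Theorem~\ref{thm:id}).
\item We estimate the missing joint distribution. The error is governed by the \emph{estimation} error of the predictors, which vanishes with more data, rather than by their classification error (Theorem~\ref{thm:est}).
\item We give a linear program that controls the true violation and competes with the best exactly fair classifier (Theorem~\ref{thm:control}).
\item For two datasets from different populations, we give finite-sample bounds of minimax optimal width (Theorem~\ref{thm:two}).
\end{itemize}

\section{Problem Setting}
Let $X$ take values in a standard Borel space. The sensitive attributes are $A=(A_1,\dots,A_p)$, where $A_i$ takes $k_i\ge2$ values, and the label $Y$ takes $\ell\ge2$ values. We call a value of $Z=(A,Y)$ a \emph{cell}, and write $\Z$ for the set of cells. Put
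\[
N=|\Z|=\ell\prod_i k_i,\qquad d=(\ell-1)+\sum_i(k_i-1).
\]
Thus a distribution on $\Z$ has $N-1$ free parameters, and its one-way marginals have $d$.

There are $S$ sites, with distributions $\Q^1,\dots,\Q^S$ of $(X,Z)$. Each site supplies independent datasets from the marginals of $(X,Y),(X,A_1),\dots,(X,A_p)$, which we call the \emph{observed marginals}. The setting of \cite{bharti} is $S=p=1$ and $k_1=\ell=2$.

The classifier will be used at site 1, and probabilities refer to that site unless stated otherwise. Let $m_z(x)=\P(Z=z\mid X=x)$ and $r_z=\P(Z=z)$. A classifier $f$ predicts label $j$ with probability $f_j(x)$. Its \emph{table} and its group conditional probabilities are
\[
T_{j,z}(f)=\E[f_j(X)m_z(X)],\qquad \alpha_{j,z}(f)=T_{j,z}(f)/r_z .
\]
The EOD violation $\Delta(f)$ is the list of all gaps $\alpha_{j,(a,y)}(f)-\alpha_{j,(a',y)}(f)$, and $|\Delta(f)|$ is the largest absolute gap. We write $L(f)$ for the expectation of a fixed $[0,1]$-valued loss of the prediction and the label.

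\section{Theoretical Results}
We first state how the sites are related and what we require of the features. All proofs are in Appendix~\ref{app}.

\begin{assumption}[Factorizable shift]\label{a:shift}
There are positive functions $c_s$ and positive vectors $w^s\in\R^{\Z}$, all unknown, such that
\[
\frac{d\Q^s}{d\Q^1}(x,z)=c_s(x)\,w^s_z .
\]
We normalize $w=(w^s)_s$ so that $w^1\equiv1$, and $w^s_{z_0}=1$ for a fixed cell $z_0$.
\end{assumption}

Equivalently, the feature distributions are arbitrary apart from having the same null sets, and the log-odds of the cells given $X$ differ between sites only in their intercepts. This includes the absence of shift, covariate shift, label shift, subpopulation shift, and their compositions.

\begin{assumption}[Nondegenerate features]\label{a:rich}
For every nonzero homogeneous polynomial $P$ on $\R^{\Z}$, we have $P(m(X))\ne0$ almost surely.
\end{assumption}

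This holds whenever $m(X)$ has a density on the simplex. It also holds for a single continuous feature with $m_z(x)\propto e^{b_zx}$, if the $b_z$ are linearly independent over the rationals. The $b_z$ may be arbitrarily small, so the assumption does not require $A$ or $Y$ to be predictable with any given accuracy.

\subsection{Identifying Fairness Violations from Several Sites}

\begin{theorem}[Number of sites]\label{thm:id}\leavevmode
\begin{enumerate}
\item[(a)] Let $Sd\ge N$. For Lebesgue-almost every $w$, the following holds. Every family $(\Q^s)$ that satisfies Assumptions~\ref{a:shift} and~\ref{a:rich} with weights $w$ is the only family satisfying Assumption~\ref{a:shift} with its observed marginals. In particular, $\Delta(f)$ is identified for every $f$.
\item[(b)] For one attribute, a binary label and $S=2$, this conclusion holds whenever $w^2_{a,1}\ne w^2_{a,0}$ for every group $a$.
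\item[(c)] Let $Sd<N$. For every $w$, there is a family satisfying both assumptions with weights $w$, and another satisfying Assumption~\ref{a:shift}, that have the same observed marginals and disagree on $\Delta(f)$ for some $f$.
\end{enumerate}
\end{theorem}

We make three remarks. First, the condition in (b) says that, within each group and at fixed features, the odds of a positive label differ between the sites. Any nonzero difference suffices. For an example of (a), take sex, a five-valued race variable and a binary label, recorded in three separate datasets. Then $N=20$ and $d=6$, so four sites identify the error rates of all ten intersectional groups.

Second, the competing family need not satisfy Assumption~\ref{a:rich}, and its weights need not be generic.

Third, the result has a geometric explanation. Let $B$ be the $(d+1)\times N$ matrix whose rows are the constant function on $\Z$ and, for each variable, the indicators of all but one of its values. Put $B_s=B\diag(w^s)$. The attribute and label probabilities at site $s$, given $X=x$, are listed by the vector
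\begin{equation}\label{eq:camera}
\pi^s(x)=F^s_w(m(x)),\qquad F^s_w(m)=\frac{B_sm}{\langle w^s,m\rangle}.
\end{equation}
Each site therefore sees a perspective projection of the hidden point $m(x)$. The combined view $\pi(x)=(\pi^s(x))_s$ has $Sd$ free coordinates, but it lies on a set of dimension at most $N-1$. When $Sd\ge N$, this is a restriction that data can refute. We show that the same restriction determines $w$. The views then determine $m(x)$.

\subsection{Estimating Fairness Violations with Attribute and Label Predictors}
Train probabilistic predictors of each attribute and of the label at each site, by any method. Collect their outputs in a vector $\hat\pi(x)$ with entries in $[0,1]$. We regard $\hat\pi$ as fixed and write
\[
\eta=\E\|\hat\pi(X)-\pi(X)\|.
\]
Suppose that $w$ lies in the set $\mathcal W$ of normalized weights with entries in $[1/\Gamma,\Gamma]$, for a known $\Gamma$. Given fresh feature vectors $X_1,\dots,X_n$ from site 1, define
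\begin{equation}\label{eq:est}
\hat w\in\arg\min_{w'\in\mathcal W}\sum_{i=1}^n\min_m\|\hat\pi(X_i)-F_{w'}(m)\|,
\qquad
\hat m(x)\in\arg\min_m\|\hat\pi(x)-F_{\hat w}(m)\|.
\end{equation}
Here $F_w=(F^s_w)_s$, the variable $m$ ranges over the simplex, and minimizers are chosen measurably.

\begin{theorem}[Estimation]\label{thm:est}
Let Assumptions~\ref{a:shift} and~\ref{a:rich} hold, with $w$ as in Theorem~\ref{thm:id}(a) or (b). There are a constant $C$ and a continuous function $\sigma$ on the simplex, depending only on the family and on $\Gamma$, such that $\sigma(m(X))>0$ almost surely and, for every $t>0$,
\[
\E\|\hat w-w\|\le C(\eta+n^{-1/2}),\qquad
\E\|\hat m(X)-m(X)\|_1\le \frac{C(\eta+n^{-1/2})}{t}+2\,\P\big(\sigma(m(X))<t\big).
\]
In case (b), if the differences $w^2_{a,1}-w^2_{a,0}$ all have the same sign, then
\[
\E\|\hat m(X)-m(X)\|_1\le C(\eta+n^{-1/2}).
\]
\end{theorem}

The error thus tends to zero whenever $\eta\to0$ and $n\to\infty$. For Euclidean features, nearest-neighbor predictors achieve $\eta\to0$ in probability, by Stone's theorem \cite{stone} and the mutual absolute continuity of the sites. Since $\hat\pi$ is arbitrary, the theorem also covers small departures of the other sites from Assumption~\ref{a:shift}. They are absorbed into $\eta$.

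\subsection{Controlling Fairness Violations}
With $\hat m$ in hand, we can post-process as one does when the joint probabilities can be learned directly \cite{hardt,xian}. Take another $n$ feature vectors $X_i'$ from site 1, and set
\[
\hat T_{j,z}(g)=\frac1n\sum_{i=1}^n g_j(X'_i)\hat m_z(X'_i).
\]
Compute $\hat\Delta(g)$ and $\hat L(g)$ from this table, with $0/0=0$. Let $\mathcal H$ consist of the rules $x\mapsto\arg\max_j\langle b_j,\hat m(x)\rangle$, where $b_j\in\R^{\Z}$ and ties go to the smallest index.

\paragraph{True Fairness Violation Reduction}
\begin{equation}\label{eq:lp}
\min_{g\in\operatorname{conv}\mathcal H}\ \hat L(g)\qquad\text{subject to}\qquad|\hat\Delta(g)|\le\gamma .
\end{equation}
This is a finite linear program. The estimated base rates do not depend on $g$, and $\mathcal H$ labels the sample in finitely many ways.

\begin{theorem}[Audit and control]\label{thm:control}
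Fix a classifier $f$ and let $\rho=\min_zr_z>0$. Let $L^*$ be the infimum of $L(g)$ over all classifiers with $\Delta(g)=0$. There is a random variable $\zeta\ge0$, with
\[
\E\zeta\le\E\|\hat m(X)-m(X)\|_1+C_N\,n^{-1/2},
\]
such that $|\hat\Delta(f)-\Delta(f)|\le4\zeta/\rho$. Moreover, whenever $4\zeta/\rho\le\gamma<1$, program \eqref{eq:lp} is feasible and every solution $\bar f$ satisfies
\[
|\Delta(\bar f)|\le2\gamma\qquad\text{and}\qquad L(\bar f)\le L^*+2\zeta .
\]
\end{theorem}

Suppose the predictors are consistent and $\gamma\to0$ slowly enough. By Theorems~\ref{thm:est} and~\ref{thm:control}, the true violation then vanishes in probability. The loss is asymptotically no larger than that of the best exactly fair classifier chosen with full knowledge of $\Q^1$.

\subsection{Optimal Bounds from Only Two Datasets}
We now return to the data available in \cite{bharti}. Here $A$ and $Y$ are binary, and there are $n$ records of $(X,Y)$ and $n$ records of $(X,A)$. We drop Assumptions~\ref{a:shift} and~\ref{a:rich}.

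The label data come from the target population, which has base rates $r_z$ and laws $\mu_z$ of $X$ given $Z=z$. The attribute data come from a population with base rates $q_z$ and laws $\nu_z$. For known $\rho>0$ and $\varepsilon\in[0,1/2]$, let $\mathcal M$ contain all such pairs of populations with
\[
r_z,q_z\ge\rho\qquad\text{and}\qquad(1-\varepsilon)\mu_z\le\nu_z\le(1+\varepsilon)\mu_z .
\]
Thus $\varepsilon$ bounds the shift within cells. The shift between cells is measured by the change in the log odds ratio,
\[
\theta=\Big|\log\frac{q_{00}q_{11}}{q_{01}q_{10}}-\log\frac{r_{00}r_{11}}{r_{01}r_{10}}\Big| .
\]

Fix a classifier $f$, identified with its probability of predicting 1. Also fix an attribute predictor $h$ and four sets $H_z$ of feature vectors. One should think of $H_{ay}$ as the region where the attribute and label predictors are most confident of $a$ and $y$. Their quality is described by numbers $U,\kappa\ge0$ and $\psi>0$ such that
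\begin{equation}\label{eq:quality}
\mu_{ay}(h\ne a)\le U,\qquad \mu_z(H_z)\ge\psi,\qquad \mu_{z'}(H_z)\le\kappa\,\mu_z(H_z)\quad(z'\ne z).
\end{equation}
The procedure below does not need to know $\theta$, $U$, $\kappa$ or $\psi$.

Let $j$ range over the events $A=0$, $A=1$, $Y=0$ and $Y=1$. Let $o_j(g)$ be the mean of $g(X)\one_j$ in the population where $j$ is recorded, and let $\hat o_j(g)$ be its sample version. Define $\mathcal C$ as the set of models in $\mathcal M$ that satisfy
\[
\Big|\sqrt{o_j(g)}-\sqrt{\hat o_j(g)}\Big|\le\xi_n:=\sqrt{\frac{\log(80/\delta)}{n}}
\]
for all $j$ and for the ten functions $g\in\{1,\ f,\ \one_{H_z},\ \one_{h=a},\ f\one_{h=a}\}$. We report the range of each gap over $\mathcal C$. Put
\[
W(\xi)=\xi+\min\Big\{U,\ \kappa+\frac{\varepsilon+\xi/\sqrt\psi}{\theta}\Big\},
\]
where the fraction is $+\infty$ if $\theta=0$.

\begin{theorem}[Optimal width]\label{thm:two}
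There are constants $c,C>0$, depending only on $\rho$, with the following properties.
\begin{enumerate}
\item[(a)] Under every model in $\mathcal M$, with probability at least $1-\delta$, the reported ranges contain the true gaps and have width at most $C\,W(\xi_n)$.
\item[(b)] Fix $n$, base rates $r_z,q_z\ge2\rho$, and numbers $0\le\kappa\le U\le1/20$ and $0<\psi\le1/20$. There is a model with these base rates, together with $f$, $h$ and $(H_z)$ satisfying \eqref{eq:quality}, under which the following holds. Every interval for the gap in true positive rates that has coverage at least $0.9$ throughout $\mathcal M$ has width at least $c\,W(n^{-1/2})$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Without shift, the optimal width is of order $U+n^{-1/2}$, in agreement with \cite{bharti}. If $\varepsilon=0$ and $\theta>0$, its large-sample limit drops to order $\kappa$, however small $\theta$ is. The average error of the predictors is thus replaced by their error on the most confident examples. The term $\varepsilon/\theta$ is the price of shift within cells.

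\section{Worked Examples}
\subsection{Two Sites}
Let $A$ and $Y$ be binary. Consider a point $x$ at which both have probability $1/2$ at site 1. The data from that site allow every value of $u=\P(A=1,Y=1\mid X=x)$ in $[0,1/2]$.

Suppose that $(w^2_{00},w^2_{01},w^2_{10},w^2_{11})=(1,2,1,4)$. By \eqref{eq:camera}, the probabilities of $A=1$ and $Y=1$ at site 2 are
\[
p_A=\frac{1+6u}{3+4u},\qquad p_Y=\frac{2+4u}{3+4u}.
\]
Either one determines $u$. Together they satisfy $7p_Y-2p_A=4$, whatever the value of $u$. Every feature vector gives one such equation in the weights, and Theorem~\ref{thm:id} shows that these equations have a unique common solution.

\subsection{Two Datasets}
Let $\varepsilon=0$, $\theta>0$ and $\mu_z=\mathcal N(b_z,I)$, where the four means are in convex position. Choose unit vectors $v_z$ and $g>0$ such that $\langle v_z,b_z-b_{z'}\rangle\ge g$ for $z'\ne z$. The half-spaces
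\[
H_z=\big\{x:\langle v_z,x-b_z\rangle\ge\sqrt{\log n}\big\}
\]
satisfy \eqref{eq:quality} with $\kappa=e^{-g\sqrt{\log n}}$ and $\psi=n^{-1/2-o(1)}$. The width in Theorem~\ref{thm:two} therefore tends to zero, although slowly. This is so even when the means are close and every attribute predictor is nearly uninformative.

\section{Limitations and Broader Impacts}
Assumption~\ref{a:shift} can be refuted by data but cannot be verified. It fails if sites differ in how a disease presents within a group, or if the features determine the site. Assumption~\ref{a:rich} excludes purely discrete features. The constant in Theorem~\ref{thm:est} depends on the unknown distribution, so that theorem gives a rate but no finite-sample certificate. The fit in \eqref{eq:est} is nonconvex, with $(S-1)(N-1)$ weight parameters. Theorem~\ref{thm:two} does give a certificate, provided the user can bound $\rho$ and $\varepsilon$. We have not evaluated the methods on real data.

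These results let institutions audit a classifier without linking records. They also show that keeping attributes and labels in separate files may not conceal their association once several institutions release predictors. This should be considered before such predictors are shared.

\section{Conclusion}
Unlinked data from one population only bound the EOD violation. We have shown that, under a generic factorizable shift and with nondegenerate features, unlinked data from $\lceil N/d\rceil$ populations determine it, and that fewer do not suffice in general. For one attribute and a binary label, two populations are enough, and the true violation can be both estimated and removed. With only two datasets, we have determined up to constants how much a shift can sharpen the worst-case bounds.

\appendix
\section{Proofs}\label{app}
We use two standard results.
\begin{itemize}
\item \emph{Matroid partition} \cite{edmonds}. Let matroids on a finite set have rank functions $\rk_1,\dots,\rk_S$. The set can be partitioned into $I_1,\dots,I_S$, with $I_s$ independent in the $s$th matroid, if and only if $\sum_s\rk_s(J)\ge|J|$ for every subset $J$.
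\item \emph{Uniform convergence} \cite[Section 2.14]{vw}. Consider a uniformly bounded class of functions that is VC-subgraph, or is uniformly Lipschitz in a bounded finite-dimensional parameter. The expected largest deviation of its sample means from their expectations is $O(n^{-1/2})$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:id}}
For (a), it suffices to treat each collection of $\lceil N/d\rceil$ sites that contains site 1. Until the proof of (c), we therefore assume $2\le S\le N\le Sd$.

A \emph{profile} is a vector $\beta\in\{0,\dots,d+1\}^S$ with sum $N$. Given matrices $V_s\in\R^{\beta_s\times(d+1)}$, let $D^\beta_w(V)$ be the determinant of the $N\times N$ matrix obtained by stacking the $V_sB_s$. It is linear in each row of $V=(V_s)_s$. Writing $e_z$ for the standard basis vectors, call $w$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $D^\beta_w\not\equiv0$ for every profile $\beta$.
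\item[(R2)] For every cell $z$, if $B_sg\in\R\,Be_z$ for all $s$, then $g\in\R e_z$.
\end{itemize}

\begin{lemma}\label{l:regular}
Almost every $w$ is regular, and so is every $w$ in Theorem~\ref{thm:id}(b).
\end{lemma}
\begin{proof}
Both conditions are invariant under $w^s_z\mapsto\tau_sg_zw^s_z$ with positive $\tau$ and $g$, so we may ignore the normalization. Each condition asks that certain polynomials in $w$ do not all vanish. It is therefore enough to give one witness for each profile and each cell, and the witness may have zero entries. Let $\rk(J)$ be the rank of the columns of $B$ indexed by $J\subseteq\Z$.

\emph{(R1).} Permuting the values of each variable preserves $\rk$ and acts transitively on cells. A random image of a basis thus contains each cell with probability $(d+1)/N$. Hence $\rk(J)\ge(d+1)|J|/N$, and
\[
\sum_s\min\{\beta_s,\rk(J)\}\ge\sum_s\beta_s|J|/N=|J| .
\]
Apply matroid partition to the truncated ranks $\min\{\beta_s,\rk\}$. It splits $\Z$ into independent sets $I_s$ of sizes $\beta_s$. With $w^s=\one_{I_s}$ the stacked matrix is block diagonal, and suitable $V_s$ make it invertible.

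\emph{(R2).} Fix a nonempty $J$. Among the rows of $B$ restricted to $J$, choose a basis containing the constant row. Suppose it uses $d_i$ indicators of the $i$th variable, counting the label as a variable. These indicators separate the points of $J$, and those of variable $i$ jointly take at most $d_i+1$ values. Therefore
\[
\rk(J)-1=\sum_id_i,\qquad |J|\le\prod_i(d_i+1).
\]
On nonzero vectors of nonnegative integers, the ratio $(\prod_i(d_i+1)-1)/\sum_id_i$ is nondecreasing in each coordinate. Indeed, as a function of one coordinate $t$ it equals $(P(t+1)-1)/(b+t)$, where either $b\ge1$ or $(b,P)=(0,1)$, so that $Pb\ge P-1$. The ratio is thus at most $(N-1)/d\le S$, which gives
\[
S(\rk(J)-1)\ge|J|-1 .
\]
Use this for the sets containing $z$. By matroid partition, $\Z\setminus\{z\}$ splits into $S$ sets $I_s$ whose columns are independent modulo $Be_z$. The weights $w^s=\one_{I_s}$ witness (R2) for $z$.

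\emph{Case (b).} Let $k$ be the number of groups, and let $g$ satisfy the hypothesis of (R2) for $z=(a,y)$. For $a'\ne a$,
\[
g_{a'0}+g_{a'1}=0=w^2_{a'0}g_{a'0}+w^2_{a'1}g_{a'1},
\]
so both entries vanish. The marginal of the label $1-y$ then gives $g_{a,1-y}=0$, proving (R2). The same equations show that $\ker B_1\cap\ker B_2=\{0\}$. The two row spaces thus have dimension $k+1$, span $\R^{2k}$, and meet in a plane. Extend a basis of this plane by $k-1$ vectors from each row space. The two shared vectors can be assigned to either site, which gives (R1) for all three profiles.
\end{proof}

From now on, $w$ is regular and Assumption~\ref{a:rich} holds. Fix a profile with $1\le\beta_s\le d$ for all $s$, and drop it from the notation. For other weights $w'$, write $B'_s=B\diag(w'^s)$ and
\[
R(w')=\E\min_m\|\pi(X)-F_{w'}(m)\| .
\]
For $m$ in the simplex, let $\Pi_s(m)$ be the orthogonal projection onto $(B_sm)^\perp$. Define $\sigma(m)$ as the least singular value of the map $g\mapsto(\Pi_s(m)B_sg)_s$ on the hyperplane $\sum_zg_z=0$. This function is continuous. For $m'$ in the simplex,
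\[
\Pi_s(m)B_s(m'-m)=\langle w^s,m'\rangle\,\Pi_s(m)\big(F^s_w(m')-F^s_w(m)\big).
\]
If $w\in\mathcal W$, it follows that
\begin{equation}\label{eq:tri}
\sigma(m)\,\|m'-m\|\le\Gamma\,\|F_w(m')-F_w(m)\| .
\end{equation}

The next lemma shows that the observed data determine $D_w$ up to scale.

\begin{lemma}\label{l:form}\leavevmode
\begin{enumerate}
\item[(i)] $\sigma(m(X))>0$ almost surely.
\item[(ii)] There is a constant $C$ such that $\dist(D_{w'},\R D_w)\le C\,R(w')$ for all $w'\in\mathcal W$.
\item[(iii)] If $R(w')=0$, then $D_{w'}\not\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $m\in\R^{\Z}$ \emph{visible} if $B_sm\ne0$ for all $s$. Say that a collection of rows \emph{annihilates} $m$ if each row in block $s$ is orthogonal to $B_sm$. Put $P(v)=\|v\|^2I-vv^\top$.

Single out a row $v$ of $V$, in block $s$, and let $V^-$ denote the other rows. Cofactor expansion gives
\[
D_w(V)=\langle v,B_s\,m(V^-)\rangle,
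\]
where the vector $m(V^-)$ is polynomial in $V^-$ and is annihilated by $V^-$. For any site $t$, the expression $\langle v,B_t\,m(V^-)\rangle$ is, up to sign, the determinant for the profile that moves one row from $s$ to $t$. By (R1), $m(V^-)$ is therefore visible for generic $V^-$.

(i) Fix such a $V^-$, and let $V^-[m]$ have blocks $V^-_tP(B_tm)$. These rows annihilate $m$. The stack of the matrices $V^-[m]_tB_t$ has rank $N-1$ at $m=m(V^-)$, and its minors are homogeneous polynomials in $m$. By Assumption~\ref{a:rich}, it has rank $N-1$ at $m=m(X)$ almost surely. Its kernel is then $\R m$. Every $g$ with $B_tg\in\R B_tm$ for all $t$ lies in this kernel, so $\sigma(m)>0$.

(ii) On the finite-dimensional space of forms $D$ that are linear in each row of $V$, define the seminorm
\[
\|D\|_*=\E\big|D\big((G_tP(\pi^t(X)))_t\big)\big|,
\]
where the $G_t\in\R^{\beta_t\times(d+1)}$ are independent standard Gaussian matrices. We claim that its null space is $\R D_w$. Clearly $\|D_w\|_*=0$.

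Suppose that $\|D\|_*=0$. For each $G$, the homogeneous polynomial $m\mapsto D((G_tP(B_tm))_t)$ vanishes at $m(X)$ almost surely, so it is zero. Hence $D(V)=0$ whenever $V$ annihilates a visible vector. For generic $V^-$, the linear function $v\mapsto D(v,V^-)$ thus vanishes on the hyperplane where $D_w(v,V^-)$ does. The rational function $D/D_w$ therefore does not depend on $v$. This holds for every row, so $D/D_w$ is constant, and the claim follows.

By finite dimensionality, $\dist(D,\R D_w)\le C\|D\|_*$. The function $u\mapsto D_{w'}((G_tP(u^t))_t)$ vanishes at every $u=F_{w'}(m')$, because the stacked matrix then has $m'$ in its kernel. It is Lipschitz on the unit cube, with a constant that is integrable in $G$ and uniform over $\mathcal W$. Thus $\|D_{w'}\|_*\le CR(w')$.

(iii) Consider the linear system in the unknowns $(m',\tau)$,
\begin{equation}\label{eq:system}
B'_tm'=\tau_tB_tm\qquad(t=1,\dots,S).
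\end{equation}
Since $R(w')=0$, at $m=m(X)$ it almost surely has a solution with $m'$ in the simplex and all $\tau_t>0$. The minors of the system are homogeneous in $m$, so its rank at $m(X)$ is almost surely maximal. Fix an $m$ with both properties at which the stack in (i) has rank $N-1$.

The rank of the system is constant near $m$, so the solution extends smoothly to a neighborhood. Let $J$ be the Jacobian of $m\mapsto m'$. Differentiating \eqref{eq:system} and multiplying by $V^-[m]_t$ gives
\[
V^-[m]_t\,B'_t\,J=\tau_t\,V^-[m]_t\,B_t .
\]
The stack of the $V^-[m]_tB'_t$ therefore has rank $N-1$, and its kernel is $\R m'$. Since $B'_sm'\neq0$, we can add a row $v$ with $\langle v,B'_sm'\rangle\ne0$. The resulting matrix is invertible.
\end{proof}

We now recover the weights from the form. The comparison of minors follows \cite{hs}.

\begin{lemma}\label{l:rigid}\leavevmode
\begin{enumerate}
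\item[(i)] If $D_{w'}=cD_w$ with $c\ne0$, then $w'=w$.
\item[(ii)] For $w'$ in a neighborhood of $w$, we have $\|w'-w\|\le C\dist(D_{w'},\R D_w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each $s$, multiply $B_s$ and $B'_s$ on the left by the same generic invertible matrix. Stack the results into matrices $M$ and $M'$. By (R1), every $N\times N$ minor of $M$ is nonzero. The minors of $M'$ with profile $\beta$ are $c$ times those of $M$.

Let $I$ consist of the first $\beta_s$ rows of each block, and put
\[
K=M_{I^c}M_I^{-1},\qquad K'=M'_{I^c}(M'_I)^{-1}.
\]
The block $K_{st}$ has $d+1-\beta_s\ge1$ rows and $\beta_t\ge1$ columns. Up to sign, each square minor of $K$ is a maximal minor of $M$ divided by $\det M_I$, so it is nonzero. If a minor uses equally many rows and columns from each site, it corresponds to profile $\beta$ and is the same for $K$ and $K'$.

The minors of order one give $K'_{ss}=K_{ss}$. Those of order two then give $K'_{st}\otimes K'_{ts}=K_{st}\otimes K_{ts}$. Hence
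\[
K'_{st}=\lambda_{st}K_{st},\qquad\lambda_{st}\lambda_{ts}=1,\qquad\lambda_{ss}=1.
\]
For three distinct sites $s,t,u$, choose a row $i_\bullet$ and a column $j_\bullet$ from each, and put
\[
P_+=K_{i_sj_t}K_{i_tj_u}K_{i_uj_s},\qquad
P_-=K_{i_sj_u}K_{i_uj_t}K_{i_tj_s},\qquad
\Lambda=\lambda_{st}\lambda_{tu}\lambda_{us}.
\]
The minors of order three give $\Lambda P_++P_-/\Lambda=P_++P_-$, that is,
\begin{equation}\label{eq:cycle}
(\Lambda-1)(P_+-P_-/\Lambda)=0 .
\end{equation}
As arrays indexed by these choices, $P_+$ and $P_-$ are not proportional. Indeed, $d+1\ge3$, so site $s$ has two rows or two columns. In the first case, proportionality would make the minor on those rows and columns $j_t,j_u$ vanish. In the second, it would make the minor on those columns and rows $i_t,i_u$ vanish. Hence $\Lambda=1$.

It follows that $\lambda_{st}=\tau_s/\tau_t$ with $\tau_s=\lambda_{s1}$. This also holds when $S=2$. So $M'$ has the same column space as $M$ with its blocks scaled by the $\tau_s$. In other words, there is a matrix $G$ with
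\[
B'_s=\tau_sB_sG\qquad\text{for all }s.
\]
Column $z$ of this identity says that $B_sGe_z\in\R Be_z$ for all $s$. By (R2), $G$ is diagonal, so $w'^s_z=\tau_sG_{zz}w^s_z$. The normalization now forces $w'=w$.

(ii) Let $\epsilon=\dist(D_{w'},\R D_w)$. For $w'$ near $w$, we have $D_{w'}=cD_w+O(\epsilon)$ with $c$ near 1, and $K'$ is near $K$. The minors compared above agree up to $O(\epsilon)$. Define $\lambda_{st}$, for $s\ne t$, as the ratio of the top-left entries of $K'_{st}$ and $K_{st}$. Since the entries of $K$ are nonzero,
\[
K'_{st}=\lambda_{st}K_{st}+O(\epsilon),\qquad\lambda_{st}\lambda_{ts}=1+O(\epsilon).
\]
The left side of \eqref{eq:cycle} is $O(\epsilon)$, and the array $P_+$ has positive distance from $\R P_-$. Thus $\Lambda=1+O(\epsilon)$. Consequently $B'_s=\tau_sB_sG+O(\epsilon)$, with $\tau_s$ near 1 and $G$ near the identity. Condition (R2) says that a fixed linear map is injective on the off-diagonal entries of each column of $G$, so these entries are $O(\epsilon)$. The normalization gives $w'=w+O(\epsilon)$.
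\end{proof}

\begin{proof}[Proof of (a) and (b)]
Let a family with weights $w'$ and conditional probabilities $m'(x)$ have the same observed marginals. Choose $\Gamma$ so that $w,w'\in\mathcal W$. Then $R(w')=0$, so Lemmas~\ref{l:form} and~\ref{l:rigid} give $w'=w$. By \eqref{eq:tri} and Lemma~\ref{l:form}(i), $m'(X)=m(X)$ almost surely. The feature distributions are observed, so the two families coincide.
\end{proof}

\begin{proof}[Proof of (c)]
The conditions $B'_sm'\in\R B_sm$, for all $s$, impose $Sd\le N-1$ linear equations on $m'$. Choose an interior point $m_0$ of the simplex at which their rank for $w'=w$ is maximal. Let $X$ have a density supported on a small neighborhood of $m_0$ in the simplex, and set $m(x)=x$. With the weights $w$, this defines a family satisfying both assumptions.

If the rank is less than $N-1$, take $w'=w$ and a continuous positive solution $m'(x)\ne m(x)$ in the simplex.

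Otherwise $Sd=N-1$ and the equations have full rank. Since $d<N-1$, we have $S\ge2$. Take normalized weights $w'\ne w$ close to $w$. The equations have a continuous solution $m'(x)$ in the simplex, close to $m(x)$ and hence positive. If $m'(X)=m(X)$ almost surely, then $B'_sm$ and $B_sm$ are proportional for every $m$, by Assumption~\ref{a:rich}. Any two columns of $B$ are independent, so taking $m=e_z+e_{z_0}$ would give $w'=w$. Thus $m'(X)\ne m(X)$ with positive probability.

In both cases, keep the feature distributions and give site $s$ conditional probabilities proportional to $w'^s_zm'_z(x)$. This family satisfies Assumption~\ref{a:shift}, has the same observed marginals, and differs from the original at site 1.

It remains to show that some gap differs. Let $\mu_z$ and $\mu'_z$ be the two laws of $X$ given $Z=z$ at site 1. The $\mu_z$ are linearly independent by Assumption~\ref{a:rich}. If all gaps agree for all classifiers, then $\mu'_{ay}=\mu_{ay}+\chi_y$ for some signed measures $\chi_y$. Equality of the label marginals puts $\chi_y$ in the span of $\{\mu_{ay}\}_a$. These spans are independent as $y$ varies. Equality of the marginals of $(X,A_1)$ therefore gives, for each $y$ and each value $v$,
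\[
\sum_{a:\,a_1=v}r'_{ay}(\mu_{ay}+\chi_y)=\sum_{a:\,a_1=v}r_{ay}\mu_{ay}.
\]
So $\chi_y$ lies in the span of $\{\mu_{ay}:a_1=v\}$ for two different values $v$, and must be zero. Independence then gives $r'=r$. The two distributions at site 1 coincide, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
The function $R$ is continuous on the compact set $\mathcal W$ and vanishes only at $w$. Near $w$, Lemmas~\ref{l:form}(ii) and~\ref{l:rigid}(ii) give $\|w'-w\|\le CR(w')$. If there are more than $\lceil N/d\rceil$ sites, we apply them to each subcollection, noting that dropping sites cannot increase $R$ or $\sigma$. By compactness, the inequality holds on all of $\mathcal W$ after enlarging $C$.

The function $\min_m\|u-F_{w'}(m)\|$ is 1-Lipschitz in $u$ and uniformly Lipschitz in $w'$. Uniform convergence and $R(w)=0$ give $\E R(\hat w)\le2\eta+Cn^{-1/2}$. This proves the first bound.

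Comparing $\hat m(x)$ with the candidate $m(x)$ in \eqref{eq:est} gives
\[
\|F_w(\hat m(x))-\pi(x)\|\le2\|\hat\pi(x)-\pi(x)\|+C\|\hat w-w\| .
\]
Use \eqref{eq:tri} where $\sigma(m(x))\ge t$, and $\|\hat m-m\|_1\le2$ elsewhere. This proves the second bound.

For the last bound, it suffices by compactness to show that $\sigma>0$ on the closed simplex. Suppose that $g\ne0$ has sum zero and that $B_sg=\tau_sB_sm$ for $s=1,2$. The constant row gives $\tau_1=0$. Since $\ker B_1\cap\ker B_2=\{0\}$, we may scale $g$ so that $\tau_2=1$. Then both $g$ and $u_z=w^2_z(m_z-g_z)$ have zero marginals. Hence
\[
0\le m_{a0}+m_{a1}=u_{a1}\big(1/w^2_{a1}-1/w^2_{a0}\big)\qquad\text{for every }a.
\]
The factors in parentheses have a common strict sign, and $\sum_au_{a1}=0$. So every $u_{a1}$ is zero and $m=0$, which is impossible. \qed

\subsection{Proof of Theorem \ref{thm:control}}
Condition on $\hat m$, and let $\tilde T_{j,z}(g)=\E_X[g_j(X)\hat m_z(X)]$. Define
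\[
\zeta=\E_X\|\hat m(X)-m(X)\|_1+\sup_{g\in\mathcal H\cup\{f\}}\|\hat T(g)-\tilde T(g)\|_1 .
\]
The decision regions of $\mathcal H$ are intersections of $\ell-1$ half-spaces in $\hat m(x)$. Uniform convergence therefore gives the bound on $\E\zeta$.

For $g=f$ and for $g\in\operatorname{conv}\mathcal H$, we have $\|\hat T(g)-T(g)\|_1\le\zeta$. If an estimated table is within $\zeta$ of a true one, their losses differ by at most $\zeta$. Their conditional probabilities differ by at most $2\zeta/\rho$, and their gaps by at most $4\zeta/\rho$. This proves the claim about $f$, and shows that every feasible point of \eqref{eq:lp} has true violation at most $2\gamma$.

Every linear functional of $\tilde T(g)$ is maximized over all classifiers by a member of $\mathcal H$. So, for any $g^*$ with $\Delta(g^*)=0$, the table $\tilde T(g^*)$ lies in the closed convex hull of $\tilde T(\mathcal H)$. The set $\hat T(\operatorname{conv}\mathcal H)$ is a polytope, hence closed. Some $g\in\operatorname{conv}\mathcal H$ therefore has $\|\hat T(g)-T(g^*)\|_1\le\zeta$. This $g$ is feasible, and
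\[
L(\bar f)\le\hat L(\bar f)+\zeta\le\hat L(g)+\zeta\le L(g^*)+2\zeta .
\]
Taking the infimum over $g^*$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:two}}
All constants in this proof depend only on $\rho$. We write $\mu_z(g)=\int g\,d\mu_z$ and $\mu(g)=(\mu_z(g))_z$.

\paragraph{Coverage.} Hoeffding's relative entropy bound for $[0,1]$-valued variables \cite{hoeffding}, together with $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$, shows that each of the 40 constraints fails with probability at most $2e^{-n\xi_n^2}$. So the true model lies in $\mathcal C$ with probability at least $1-\delta$.

Assume that it does. Write $\xi=\xi_n$, and mark any other member of $\mathcal C$ with primes. For each of the ten functions,
\begin{equation}\label{eq:close}
|o'_j(g)-o_j(g)|\le\min\Big\{4\xi,\ 4\xi\sqrt{o_j(g)}+4\xi^2\Big\}.
\end{equation}
It suffices to prove that $\mu'(f)-\mu(f)=O(W(\xi))$.

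\paragraph{The bound through $U$.} We have $o_{A=a}(\one_{h\ne a})=O(U)$. By \eqref{eq:close}, it follows that $\mu'_{ay}(h\ne a)=O(U+\xi)$. In both models, therefore,
\[
o_{Y=y}(g\one_{h=a})=r_{ay}\mu_{ay}(g)+O(U+\xi)\qquad\text{for }g\in\{1,f\}.
\]
Using \eqref{eq:close} again and $r_{ay}\ge\rho$ gives $\mu'(f)-\mu(f)=O(U+\xi)$.

\paragraph{The bound through $\kappa$.} Put $\epsilon=\varepsilon+\xi/\sqrt\psi$ and $\tau=\kappa+\epsilon/\theta$. We may assume that $\tau$ is below a small constant, as otherwise the claim is trivial. Since $\theta=O(1)$, we have $\epsilon=O(\tau)$.

Let $M$ be the $4\times4$ matrix whose column $(a,y)$ has $q_{ay}$ in row $A=a$, has $r_{ay}$ in row $Y=y$, and is zero elsewhere. For $g\ge0$, the vector $o(g)$ lies entrywise between $(1-\varepsilon)M\mu(g)$ and $(1+\varepsilon)M\mu(g)$. Also,
\[
|\det M|=|q_{00}q_{11}r_{01}r_{10}-q_{01}q_{10}r_{00}r_{11}|\ge c\,\theta,
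\]
so $\|M^{-1}\|=O(1/\theta)$. Define the nonnegative matrices
\[
\Phi_{z'z}=\frac{\mu_{z'}(H_z)}{\mu_z(H_z)},\qquad\Phi'_{z'z}=\frac{\mu'_{z'}(H_z)}{\mu_z(H_z)} .
\]
Then $\Phi=I+O(\kappa)$. Apply \eqref{eq:close} to $\one_{H_z}$ and divide by $\mu_z(H_z)\ge\psi$. This shows that $\Phi'$ is bounded and that
\[
M'\Phi'=M\Phi+O(\epsilon).
\]
For $z'\ne z$, some observed event contains $z'$ but not $z$. Its row, together with nonnegativity, gives $\Phi'_{z'z}=O(\kappa+\epsilon)$. A row containing $z$ then gives $\Phi'_{zz}\ge\rho/2$. Thus $K=\Phi(\Phi')^{-1}$ is bounded, its off-diagonal entries are $O(\tau)$, and $M'=MK+O(\epsilon)$.

For $g\in\{1,f\}$ we have $M\mu(g)=M'\mu'(g)+O(\epsilon)$, and hence
\[
\mu(g)=K\mu'(g)+O(\epsilon/\theta).
\]
Taking $g=1$ gives $K=I+O(\tau)$. Taking $g=f$ gives $\mu(f)=\mu'(f)+O(\tau)$. This proves (a).

\paragraph{The lower bound.} Let $X=(\hat z,i,b)\in\Z\times\{0,1\}^2$, where $b$ is an independent fair coin. Under $\mu_z$, give the pair $(\hat z,i)$ the following masses, for each $z'\ne z$:
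\[
(z,1):\ \psi,\qquad(z',1):\ \kappa\psi,\qquad(z',0):\ U/4 .
\]
Put the remaining mass on $(z,0)$, and let $\nu_z=\mu_z$. Writing $\hat z=(\hat a,\hat y)$, take $h=\hat a$, $f=b\hat y$ and $H_z=\{\hat z=z,\,i=1\}$. Then \eqref{eq:quality} holds. Moreover, $\mu_{01}(f)=\mu_{11}(f)\ge(1-U)/2$ and $\mu_{00}(f)\le U/2$. For $z\ne00$, we have $\mu_z\ge(U/4)\mu_{00}$ outside $H_{00}$, and $\mu_z\ge(\kappa/4)\mu_{00}$ everywhere.

Put $R_z=r_z\mu_z$, $w_z=q_z/r_z$ and $\omega=w_{01}w_{10}/(w_{00}w_{11})$, so that $|\omega-1|=O(\theta)$. For a set $\Omega$ and $t\ge0$, let $\lambda=t\one_\Omega R_{00}$. Define a new target population by
\[
R'_{00}=R_{00}+\lambda,\quad R'_{10}=R_{10}-\lambda,\quad
R'_{11}=R_{11}+\frac{w_{10}}{w_{11}}\lambda,\quad R'_{01}=R_{01}-\frac{w_{10}}{w_{11}}\lambda .
\]
In the new attribute population, give each cell $z\ne00$ the measure $w_zR'_z$, and give cell $00$ the measure $w_{00}(1+t\omega\one_\Omega)R_{00}$. Both observed marginals are unchanged.

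The only shift within a cell occurs in cell $00$. There the density ratio between the two populations takes two values, whose quotient is $(1+t\omega)/(1+t)=1+O(t\theta)$. For a small constant $c_0$, each choice below gives nonnegative measures with base rates at least $\rho$.
\begin{enumerate}
\item Let $\Omega$ be the whole space and $t=c_0\kappa$. There is no shift within cells, so the model lies in $\mathcal M$.
\item Let $\Omega=H_{00}^c$ and $t=c_0\min\{U,\varepsilon/\theta\}$. The shift within cell $00$ is at most $\varepsilon$, so the model lies in $\mathcal M$.
\item Let $\Omega=H_{00}^c$ and $t=c_0\min\{U,1/(\theta\sqrt{n\psi})\}$. In the attribute population, multiply cell $00$ on $H_{00}$ by $(1+t\omega)/(1+t)$, and renormalize. This removes the shift within cells. It changes the law of one attribute record by $O(t^2\theta^2\psi)=O(c_0^2/n)$ in $\chi^2$ divergence.
\end{enumerate}

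In each case with $t>0$, let $\bar\lambda=\mu_{00}(\cdot\mid\Omega)$ and $v=(w_{10}/w_{11})\lambda(1)$, so that $v$ is at least a constant multiple of $t$. The gap in true positive rates moves from zero to
\[
\Big(\frac{r_{11}}{r_{11}+v}-\frac{r_{01}}{r_{01}-v}\Big)\big(\mu_{01}(f)-\bar\lambda(f)\big).
\]
Since $\bar\lambda(f)\le U$, this has absolute value at least $v/3$.

A fourth alternative biases the coin $b$ by $c_0/\sqrt n$ in cell $11$ of both populations. It moves the gap by at least $c_0/(2\sqrt n)$, at a $\chi^2$ cost of $O(c_0^2/n)$ per record.

One of these four alternatives moves the gap by at least $c\,W(n^{-1/2})$. For $c_0$ small enough, the law of the full data under that alternative is within $0.1$ of the original in total variation. An interval with coverage $0.9$ under both models therefore contains both gaps with probability at least $0.7$ under the original. This proves (b). \qed

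\end{document}
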